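\documentclass[a4paper,10pt]{article}
\usepackage[hmargin=2.3cm,vmargin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cC}{\mathcal C}\newcommand{\cH}{\mathcal H}\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}\newcommand{\cS}{\mathcal S}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bu}{\mathbf u}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bU}{\mathbf U}\newcommand{\bY}{\mathbf Y}
\newcommand{\sM}{\mathsf M}\newcommand{\EE}{\mathbb E}\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
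\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Telescoping decoders: an elementary proof of the capacity theorems for
compound quantum broadcast channels with confidential messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
Boche, Jan\ss en and Saeedinaeeni found multi-letter formulas for the rates at
which a confidential message can be sent together with a common or a public
message over a compound quantum broadcast channel. We give a short and elementary
proof of these formulas in their original generality: finite alphabets,
finite-dimensional systems, an arbitrary uncertainty set, average error and strong
secrecy. The decoder is a telescoping sum of matrix inverses. It treats both layers
of a superposition code and the unknown channel state in one measurement, and it is
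analyzed using the fact that inversion reverses the operator order. Secrecy comes
from a variance estimate, and infinite uncertainty sets are reduced to finite ones
by Cramer's rule.

\section{Introduction}
In the compound model, the users of a memoryless channel know only that it belongs
to a set $\{W_s\}_{s\in S}$. This set may be infinite, and one code has to work for
all of its members. We consider channels from a sender, Alice, to two receivers,
Bob and Eve. Alice sends Bob a confidential message, about which Eve must learn
almost nothing. At the same time she sends a second message. It is called
\emph{common} if both receivers must recover it, and \emph{public} if only Bob must.

For a known classical channel, the problem with a common message was solved by
Csisz\'ar and K\"orner \cite{CK}, and classical compound channels were studied in
\cite{SB}. Boche, Jan\ss en and Saeedinaeeni \cite{BJS} determined both capacity
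regions for compound channels with quantum outputs. Their proof begins with
Mosonyi's approach to compound channels \cite{Mos}, which rests on the
Hayashi--Nagaoka bound \cite{HN}, inequalities for quantum R\'enyi divergences and
a minimax argument. They extend it to input distributions pruned to conditionally
typical sets, and join two decoders by a gentle measurement estimate. Secrecy is
obtained from the operator Chernoff bound \cite{AW}, and infinite sets of channels
are approximated by exponentially fine nets.

Several parts of this problem have other treatments. Hayashi and Cai \cite{HC}
construct universal superposition codes, without a secrecy constraint, from packing
lemmas for types and Schur--Weyl duality, following \cite{Hay09}. Universal wiretap
codes are given in \cite{DH,MHH}. The most economical general method we know is that
of Watanabe, Matsuura and Takagi \cite{WMT}, who apply it to wiretap codes with
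shared randomness, among other tasks. It uses a test built from universal symmetric
states, R\'enyi information estimates, the Hayashi--Nagaoka inequality and convex
splitting. For finite compound channels, Anshu, Jain and Warsi \cite{AJW} merge the
tests for the individual channels into one test by repeated use of Jordan's lemma,
and then apply the Hayashi--Nagaoka inequality.

We prove the theorems of \cite{BJS} with none of these tools. The main observation
is that any positive semidefinite operators $A_1,\dots,A_N$ define a decoder through
\begin{equation}\label{eq:idea}
D_i:=\Big(\one+\sum_{k<i}A_k\Big)^{-1}-\Big(\one+\sum_{k\le i}A_k\Big)^{-1},
\qquad\text{and that}\qquad
\one-D_i\le(\one+A_i)^{-1}+\sum_{k<i}A_k .
\end{equation}
No upper bound on $A_i$ is required, and increasing $A_i$ can only decrease the
term $(\one+A_i)^{-1}$. We may therefore take the ordinary typicality test of
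codeword $i$ for each channel state, add these tests, and rescale. The construction
of a universal test, which is the main work in the approaches above, is not needed.
The second observation is that the tensor powers $W_s^{\otimes n}$ span a vector
space whose dimension is polynomial in $n$. A code which is good on a suitable basis
of this space is good on the whole uncertainty set. Beyond elementary probability
and matrix theory, the direct part quotes only the continuity bound for the
von Neumann entropy.

The remaining ingredients are known, and the two observations have antecedents. The
codebook is the superposition code with local randomization of \cite{CK}. Tests made
of nested typical projections were used for broadcast channels by Savov and Wilde
\cite{SW}. Tests which reject a wrong codeword whatever the received state may be
occur in \cite[Lemma 1]{AJW} and \cite{Wil26}. Covering by a second moment estimate
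is a standard method \cite{Hay06,CG,SGC}. The decoder \eqref{eq:idea} is a
regularized form of the Gram--Schmidt decoder of Farkas \cite{Far}, who treats
finite compound channels by first identifying the average output state. Other
substitutes for the Hayashi--Nagaoka inequality are due to Cheng \cite{Che} and to
Beigi and Tomamichel \cite{BT}, and the latter also use the order property of the
inverse. The basis we choose is a barycentric spanner in the sense of Awerbuch and
Kleinberg \cite{AK}, and the dimension count resembles the one behind the
postselection technique \cite{CKR}. We have not found \eqref{eq:idea}, or this use
of spanners, in earlier work.

Section \ref{sec:notation} fixes notation and Section \ref{sec:main} states the
theorems for classical inputs. Their direct parts are proved in Section
\ref{sec:coding} and their converses in Section \ref{sec:outer}. Quantum inputs are
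treated in Section \ref{sec:quantum}, and Section \ref{sec:conclusion} contains
closing remarks. The appendices list the facts we quote and prove the two
observations above.

\section{Notation and conventions}\label{sec:notation}
Alphabets are finite and Hilbert spaces are finite-dimensional. Logarithms are
natural; the theorems do not depend on this choice. We write $\cL(\cH)$ and
$\cS(\cH)$ for the operators and the states on $\cH$, $\cP(\cX)$ for the probability
distributions on $\cX$, and $[M]:=\{1,\dots,M\}$. A \emph{test} is an operator $T$
with $0\le T\le\one$, and $T^c:=\one-T$. A POVM is a finite family of tests with sum
$\one$. The trace norm is $\|\cdot\|_1$ and the Hilbert--Schmidt norm is
$\|\cdot\|_2$.

The classical-quantum (cq) channels $W:\cX\to\cS(\cH)$ form the set $CQ(\cX,\cH)$,
and $W^{\otimes n}(\bx):=W(x_1)\otimes\dots\otimes W(x_n)$ for $\bx\in\cX^n$. If
$\cH=\cH_B\otimes\cH_E$, we speak of a cqq channel, and a subscript $B$ or $E$
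denotes the corresponding marginal. The von Neumann entropy is
$S(\rho):=-\tr\rho\log\rho$. The mutual information of a state $\omega$ is
$I(A;B,\omega):=S(\omega_A)+S(\omega_B)-S(\omega_{AB})$. Conditioning on a classical
register, as in $S(B|U,\omega)$ or $I(A;B|U,\omega)$, means averaging the quantity
over the values of that register.

\section{Definitions and main results}\label{sec:main}
Let $\cW=\{W_s\}_{s\in S}\subset CQ(\cX,\cH_B\otimes\cH_E)$, where $S$ is any
nonempty set. None of the users is told $s$. As in \cite{BJS}, the abbreviation BCC
refers to the task with common and confidential messages, and TPC to the task with
public and confidential messages.

\begin{definition}[BCC codes]
An $(n,M_0,M_c)$ BCC code $\cC$ consists of a stochastic encoder
$\Phi:[M_0]\times[M_c]\to\cP(\cX^n)$, a POVM $(D_{B,mj})_{m\in[M_0],j\in[M_c]}$ on
$\cH_B^{\otimes n}$ and a POVM $(D_{E,m})_{m\in[M_0]}$ on $\cH_E^{\otimes n}$.
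\end{definition}

For any map $G:\cX^n\to\cL(\cH_B^{\otimes n}\otimes\cH_E^{\otimes n})$, put
$G(m,j):=\sum_{\bx}\Phi(\bx|m,j)G(\bx)$ and
\[
\bar e_B(\cC,G):=\frac1{M_0M_c}\sum_{m,j}\tr\big(D_{B,mj}^c\,G_B(m,j)\big),\qquad
\bar e_E(\cC,G):=\frac1{M_0M_c}\sum_{m,j}\tr\big(D_{E,m}^c\,G_E(m,j)\big).
\]
These expressions are linear in $G$. For $G=W_s^{\otimes n}$ they are the average
error probabilities of the two receivers. Secrecy is measured on the state
\[
\sigma_{s,n}:=\frac1{M_0M_c}\sum_{m,j}|m\rangle\langle m|^{\sM_0}\otimes
|j\rangle\langle j|^{\sM_c}\otimes W_s^{\otimes n}(m,j).
\]

\begin{definition}[Achievable BCC rates]\label{def:rates}
The capacity region $C_{BCC}[\cW]$ consists of the pairs
$(R_0,R_c)\in[0,\infty)^2$ with the following property. For all $\epsilon,\delta>0$
and all sufficiently large $n$, some $(n,M_0,M_c)$ BCC code $\cC$ satisfies
\begin{enumerate}
\item $\frac1n\log M_0\ge R_0-\delta$ and $\frac1n\log M_c\ge R_c-\delta$,
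\item $\bar e_B(\cC,W_s^{\otimes n})\le\epsilon$ and
      $\bar e_E(\cC,W_s^{\otimes n})\le\epsilon$ for all $s\in S$,
\item $I(\sM_c;E|\sM_0,\sigma_{s,n})\le\epsilon$ for all $s\in S$.
\end{enumerate}
\end{definition}

Call $p\in\cP(\cU\times\cY\times\cX^l)$ \emph{admissible} if $\cU$ and $\cY$ are
finite and $U-Y-X$ is a Markov chain under $p$. With
\[
\omega_s:=\sum_{u,y,\bx}p(u,y,\bx)\,|u\rangle\langle u|\otimes|y\rangle\langle y|
\otimes W_s^{\otimes l}(\bx),
\]
define
\begin{equation}\label{eq:abc}
\begin{gathered}
a(p):=\inf_{s\in S}\min\{I(U;B,\omega_s),I(U;E,\omega_s)\},\\
b(p):=\inf_{s\in S}I(Y;B|U,\omega_s),\qquad
c(p):=\sup_{s\in S}I(Y;E|U,\omega_s),
\end{gathered}
\end{equation}
and
\[
\hat C^{(1)}(\cW,p,l):=\{(R_0,R_c):\ 0\le R_0\le a(p),\ \ 0\le R_c\le b(p)-c(p)\}.
\]

\begin{theorem}[\cite{BJS}]\label{thm:bcc}
Every compound cqq broadcast channel $\cW$ satisfies
\begin{equation}\label{eq:bcc}
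C_{BCC}[\cW]=\cl\Big(\bigcup_{l=1}^\infty\bigcup_p\frac1l\,
\hat C^{(1)}(\cW,p,l)\Big),
\end{equation}
where $p$ ranges over the admissible distributions.
\end{theorem}

In the second task Eve has nothing to decode.

\begin{definition}[TPC codes and rates]
A TPC code is a BCC code without the POVM $(D_{E,m})$. The region $C_{TPC}[\cW]$ is
given by Definition \ref{def:rates} with the condition on $\bar e_E$ removed.
\end{definition}

Let $C^{(1)}(\cW,p,l)$ be defined like $\hat C^{(1)}(\cW,p,l)$, with
$a'(p):=\inf_{s\in S}I(U;B,\omega_s)$ in place of $a(p)$.

\begin{theorem}[\cite{BJS}]\label{thm:tpc}
Every compound cqq broadcast channel $\cW$ satisfies
\begin{equation}\label{eq:tpc}
C_{TPC}[\cW]=\cl\Big(\bigcup_{l=1}^\infty\bigcup_p\frac1l\,C^{(1)}(\cW,p,l)\Big),
\end{equation}
where $p$ ranges over the admissible distributions.
\end{theorem}

\section{Coding for the compound broadcast channel}\label{sec:coding}
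We begin with four preliminary lemmas. The first two concern a single known channel,
and the other two deal with channel uncertainty.

Fix $n\in\mathbb N$, $\delta\in(0,1]$ and a distribution $q(u)r(y|u)$ on
$\cU\times\cY$, and let $(\bU,\bY)$ consist of $n$ independent samples from it. To a
channel $V\in CQ(\cY,\cK)$ with output system $K$ we associate the state
\[
\omega_V:=\sum_{u,y}q(u)r(y|u)\,|u\rangle\langle u|\otimes|y\rangle\langle y|
\otimes V(y),
\]
the three product states
\[
\rho_2(\by):=V^{\otimes n}(\by),\qquad
\rho_1(\bu):=\sum_{\by}r^{\otimes n}(\by|\bu)\rho_2(\by),\qquad
\rho_0:=\sum_{\bu}q^{\otimes n}(\bu)\rho_1(\bu),
\]
and the entropies $h_2:=S(K|UY,\omega_V)$, $h_1:=S(K|U,\omega_V)$ and
$h_0:=S(K,\omega_V)$. Thus
\[
h_0-h_1=I(U;K,\omega_V),\qquad h_1-h_2=I(Y;K|U,\omega_V).
\]
For $k=0,1,2$, the \emph{typical projection} $\Pi_k$ is the spectral projection of
$\rho_k$ for the interval $[e^{-n(h_k+\delta)},e^{-n(h_k-\delta)}]$. It has the same
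argument as $\rho_k$, which we often omit. For every value of the argument,
\begin{equation}\label{eq:typ}
\Pi_k\le e^{n(h_k+\delta)}\rho_k,\qquad
\Pi_k\rho_k\Pi_k\le e^{-n(h_k-\delta)}\Pi_k .
\end{equation}
Let $d\ge\dim\cK$ and put
\[
\epsilon_n:=2\exp\big(-n\delta^2/(16d)\big).
\]

\begin{lemma}[Typicality]\label{lem:typ}
For every $V\in CQ(\cY,\cK)$ and $k=0,1,2$, we have
$\EE\tr(\rho_2\Pi_k^c)\le\epsilon_n$, where the operators are evaluated at
$(\bU,\bY)$.
\end{lemma}

\begin{proof}
Averaging over the variables on which $\Pi_k$ does not depend turns the left side
into $\EE\tr(\rho_k\Pi_k^c)$. In each case
$\rho_k=\tau_1\otimes\dots\otimes\tau_n$ with i.i.d.\ states $\tau_i$ (constant if
$k=0$) and $\EE S(\tau_i)=h_k$. Measure each $\tau_i$ in an eigenbasis, and let
$e^{-\xi_i}$ be the eigenvalue of the outcome. The $\xi_i$ are i.i.d.\ and
nonnegative, with $\EE\xi_i=h_k$ and $\EE e^{\xi_i}=\EE\rank\tau_i\le d$. Moreover,
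\[
\EE\tr(\rho_k\Pi_k^c)=\Pr\big(|\xi_1+\dots+\xi_n-nh_k|>n\delta\big).
\]
For $|t|\le\frac12$ and $\xi\ge0$, Taylor's formula and $\xi^2\le8e^{\xi/2}$ give
$e^{t\xi}\le1+t\xi+4t^2e^{\xi}$. Hence $\EE e^{t(\xi_i-h_k)}\le e^{4dt^2}$. Markov's
inequality with $t=\pm\delta/(8d)$ bounds each of the two tails by $\epsilon_n/2$.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
Let $V\in CQ(\cY,\cK)$. Given $\bU\sim q^{\otimes n}$, let $\bY_1,\dots,\bY_L$ be
independent with distribution $r^{\otimes n}(\cdot|\bU)$. Then
\[
\EE\Big\|\frac1L\sum_{\ell=1}^L\rho_2(\bY_\ell)-\rho_1(\bU)\Big\|_1
\le4\sqrt{\epsilon_n}+\sqrt{e^{n(I(Y;K|U,\omega_V)+2\delta)}/L}.
\]
\end{lemma}

\begin{proof}
Put $Z_\ell:=\Pi_1(\bU)\Pi_2(\bY_\ell)\rho_2(\bY_\ell)$ and
$Z:=\frac1L\sum_\ell\big(Z_\ell-\EE[Z_\ell|\bU]\big)$. We have
\[
\rho_2-\Pi_1\Pi_2\rho_2=\Pi_1^c\rho_2+\Pi_1\Pi_2^c\rho_2,\qquad
\|\Pi_k^c\rho_2\|_1\le\|\Pi_k^c\sqrt{\rho_2}\|_2=\sqrt{\tr(\rho_2\Pi_k^c)} .
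\]
By Lemma \ref{lem:typ} and Jensen's inequality,
$\EE\|\rho_2(\bY_\ell)-Z_\ell\|_1\le2\sqrt{\epsilon_n}$. Since
$\rho_1(\bU)=\EE[\rho_2(\bY_\ell)|\bU]$, the left side of the claim is at most
$4\sqrt{\epsilon_n}+\EE\|Z\|_1$.

The range of $Z$ lies in that of $\Pi_1(\bU)$, so \eqref{eq:typ} gives
$\rank Z\le e^{n(h_1+\delta)}$. It also gives
$\|Z_\ell\|_2^2\le\tr(\Pi_2\rho_2^2)\le e^{-n(h_2-\delta)}$. The summands of $Z$ are
independent and centered given $\bU$, so $\EE\|Z\|_2^2\le e^{-n(h_2-\delta)}/L$. Now
use $\|Z\|_1\le\sqrt{\rank Z}\,\|Z\|_2$.
\end{proof}

In the next lemma, $T_{i,t}$ should be read as a test for message $i$ that was
designed for channel state $t$.

\begin{lemma}[Telescoping decoder]\label{lem:dec}
Let $F$ be a finite set, let $T_{i,t}$ be tests for $i\in[N]$ and $t\in F$, and let
$\eta>0$. There is a POVM $(D_i)_{i\in[N]}$ such that
\[
D_i^c\le T_{i,s}^c+\eta\one+\frac1\eta\sum_{k\ne i}\sum_{t\in F}T_{k,t}
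\qquad\text{for all }i\in[N],\ s\in F .
\]
\end{lemma}

\begin{lemma}[Finite reduction]\label{lem:span}
For every set $\{V_s\}_{s\in S}\subset CQ(\cY,\cH)$ and every $n$, there is
$F\subset S$ with $|F|\le(n+1)^{|\cY|(\dim\cH)^2}$ such that
\[
\sup_{s\in S}f(V_s^{\otimes n})\le2\sum_{t\in F}f(V_t^{\otimes n})
\]
for every seminorm $f$ on the vector space of maps $\cY^n\to\cL(\cH^{\otimes n})$.
\end{lemma}

These two lemmas are proved in Appendices \ref{app:dec} and \ref{app:span}.

\subsection{BCC codes}
The aim of this subsection is the following inner bound.

\begin{lemma}\label{lem:innerbcc}
$C_{BCC}[\cW]$ contains the right side of \eqref{eq:bcc}.
\end{lemma}

It will follow by blocking from the case $l=1$, $X=Y$, which we state separately.

\begin{lemma}[Codes with confidential messages]\label{lem:secure}
Let $\cV=\{V_s\}_{s\in S}\subset CQ(\cY,\cH_B\otimes\cH_E)$, and let $a,b,c$ be given
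by \eqref{eq:abc} with $\omega_s=\omega_{V_s}$. For every $\delta\in(0,1]$ there is
$\kappa>0$ such that, for all large $n$, some $(n,M_0,M_c)$ BCC code $\cC$ for $\cV$
has
\[
\tfrac1n\log M_0\ge a-6\delta,\qquad\tfrac1n\log M_c\ge b-c-11\delta,
\]
while $\bar e_B(\cC,V_s^{\otimes n})$, $\bar e_E(\cC,V_s^{\otimes n})$ and
$I(\sM_c;E|\sM_0,\sigma_{s,n})$ are at most $e^{-\kappa n}$ for all $s\in S$.
\end{lemma}

We first treat one receiver and finitely many channels, without secrecy. A
\emph{random $(M,N)$ codebook} consists of independent words
$\bU_m\sim q^{\otimes n}$, $m\in[M]$, and, given these, independent words
$\bY_{mi}\sim r^{\otimes n}(\cdot|\bU_m)$, $m\in[M]$, $i\in[N]$.

\begin{lemma}[Superposition codes]\label{lem:super}
Let $\{V_s\}_{s\in F}\subset CQ(\cY,\cK)$ with $F$ finite. Suppose that
$0\le a\le I(U;K,\omega_{V_s})$ and $0\le b\le I(Y;K|U,\omega_{V_s})$ for all
$s\in F$, and that
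\[
M\le\lceil e^{n(a-6\delta)}\rceil,\qquad N\le\lceil e^{n(b-6\delta)}\rceil .
\]
Then there is a POVM $(D_{mi})$, depending on the random $(M,N)$ codebook, such that
for all $m$, $i$ and $s\in F$
\[
\EE\tr\big(V_s^{\otimes n}(\bY_{mi})D_{mi}^c\big)
\le\theta_n:=13\epsilon_n+4|F|e^{-n\delta}.
\]
\end{lemma}

\begin{proof}
For $t\in F$, use the typical projections of $V_t$ to form the test
\[
T_t(\bu,\by):=\Pi_0\,\Pi_1(\bu)\,\Pi_2(\by)\,\Pi_1(\bu)\,\Pi_0 .
\]
Apply Lemma \ref{lem:dec} to the tests $T_t(\bU_m,\bY_{mi})$, with the pairs $(m,i)$
as messages and $\eta:=e^{-n\delta}$. We estimate the first and the last term of the
resulting bound.

For a projection $\Pi$, a test $T$ and a vector $v$, we have
$\|\sqrt{T^c}\,\Pi v\|\le\|\sqrt{T^c}\,v\|+\|\Pi^cv\|$. Therefore
$(\Pi T\Pi)^c=\Pi^c+\Pi T^c\Pi\le3\Pi^c+2T^c$. Using this twice gives
$T_s^c\le3\Pi_0^c+6\Pi_1^c+4\Pi_2^c$, and Lemma \ref{lem:typ} yields
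\begin{equation}\label{eq:miss}
\EE\tr\big(V_s^{\otimes n}(\bY_{mi})\,T_s(\bU_m,\bY_{mi})^c\big)\le13\epsilon_n .
\end{equation}

Next, \eqref{eq:typ} shows that for each $t\in F$
\begin{align}
\sum_{\by}r^{\otimes n}(\by|\bu)\,T_t(\bu,\by)
&\le e^{n(h_2+\delta)}\,\Pi_0\Pi_1\rho_1\Pi_1\Pi_0
\le e^{-n(b-2\delta)}\,\Pi_0\Pi_1(\bu)\Pi_0,\label{eq:inner}\\
\sum_{\bu}q^{\otimes n}(\bu)\,\Pi_0\Pi_1(\bu)\Pi_0
&\le e^{n(h_1+\delta)}\,\Pi_0\rho_0\Pi_0
\le e^{-n(a-2\delta)}\,\one.\label{eq:outer}
\end{align}
Condition on $(\bU_m,\bY_{mi})$. For the $N-1$ pairs $(m,i')$ with $i'\ne i$, use
\eqref{eq:inner} and $\Pi_0\Pi_1\Pi_0\le\one$. For the $(M-1)N$ pairs $(m',i')$ with
$m'\ne m$, use \eqref{eq:inner} and then \eqref{eq:outer}. This gives
\begin{align*}
\EE\Big[\sum_{(m',i')\ne(m,i)}T_t(\bU_{m'},\bY_{m'i'})\,\Big|\,\bU_m,\bY_{mi}\Big]
&\le\big((N-1)e^{-n(b-2\delta)}+(M-1)Ne^{-n(a+b-4\delta)}\big)\one\\
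&\le3e^{-2n\delta}\,\one,
\end{align*}
because $N-1\le e^{n(b-6\delta)}$, $M-1\le e^{n(a-6\delta)}$ and $N\le2e^{nb}$. The
bound is a multiple of the identity, so it can be evaluated in the state
$V_s^{\otimes n}(\bY_{mi})$ whether or not $t=s$. Together with \eqref{eq:miss}, the
expected error is at most
$13\epsilon_n+\eta+3|F|e^{-2n\delta}/\eta\le\theta_n$.
\end{proof}

To obtain secrecy, Alice chooses part of the index $i$ at random.

\begin{proof}[Proof of Lemma \ref{lem:secure}]
Let $d:=\max\{\dim\cH_B,\dim\cH_E\}$, and take $F\subset S$ from Lemma
\ref{lem:span}. Put $M_0:=\lceil e^{n(a-6\delta)}\rceil$. If $b-c>11\delta$, put
\[
M_c:=\lceil e^{n(b-c-11\delta)}\rceil,\qquad L:=\lceil e^{n(c+4\delta)}\rceil,
\]
so that $M_cL\le4e^{n(b-7\delta)}$. Otherwise put $M_c:=L:=1$. In both cases the
rates are as claimed, and $N:=M_cL\le\lceil e^{n(b-6\delta)}\rceil$ for large $n$.
Draw a random $(M_0,N)$ codebook and identify $[N]$ with $[M_c]\times[L]$. To send
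$(m,j)$, Alice chooses $\ell\in[L]$ uniformly and transmits $\bY_{mj\ell}$.

\emph{Decoding.} Bob uses the POVM of Lemma \ref{lem:super} for
$\{V_{B,s}\}_{s\in F}$ and discards $\ell$. For Eve we apply the same lemma with
$Y=U$, $b=0$ and $N=1$ to the channels
$\hat V_s(u):=\sum_yr(y|u)V_{E,s}(y)$, $s\in F$. Her POVM depends only on
$\bU_1,\dots,\bU_{M_0}$, and given these words the mean of
$V_{E,s}^{\otimes n}(\bY_{mj\ell})$ is $\hat V_s^{\otimes n}(\bU_m)$. The resulting
random code $\cC$ therefore satisfies
\begin{equation}\label{eq:errors}
\EE\,\bar e_B(\cC,V_s^{\otimes n})\le\theta_n,\qquad
\EE\,\bar e_E(\cC,V_s^{\otimes n})\le\theta_n\qquad(s\in F).
\end{equation}

\emph{Secrecy in trace norm.} Define
\[
\Delta(\cC,G):=\frac1{M_0M_c}\sum_{m,j}\big\|G_E(m,j)-\bar G_E(m)\big\|_1,\qquad
\bar G_E(m):=\frac1{M_c}\sum_{j}G_E(m,j).
\]
This vanishes if $M_c=1$. Otherwise $L\ge e^{n(c+4\delta)}$. For $G=V_s^{\otimes n}$,
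Lemma \ref{lem:cover} then bounds the expected trace norm distance of each
$G_E(m,j)$ from $\hat V_s^{\otimes n}(\bU_m)$ by $4\sqrt{\epsilon_n}+e^{-n\delta}$.
By convexity the same holds for $\bar G_E(m)$. In both cases,
\begin{equation}\label{eq:delta}
\EE\,\Delta(\cC,V_s^{\otimes n})\le8\sqrt{\epsilon_n}+2e^{-n\delta}\qquad(s\in F).
\end{equation}

\emph{One code for all channel states.} For every code, the function
$f_\cC:=|\bar e_B(\cC,\cdot)|+|\bar e_E(\cC,\cdot)|+\Delta(\cC,\cdot)$ is a
seminorm. The set $F$ does not depend on the code, so Lemma \ref{lem:span},
\eqref{eq:errors} and \eqref{eq:delta} give
\[
\EE\,\sup_{s\in S}f_\cC(V_s^{\otimes n})
\le2|F|\big(2\theta_n+8\sqrt{\epsilon_n}+2e^{-n\delta}\big).
\]
The right side decays exponentially, since $|F|$ grows at most polynomially. Fix a
realization of $\cC$ for which the supremum does not exceed this bound.

Finally, let $s\in S$, $G:=V_s^{\otimes n}$ and $\Delta:=\Delta(\cC,G)$. By Lemma
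\ref{lem:fannes} and the concavity of the binary entropy $h_{\rm bin}$,
\[
I(\sM_c;E|\sM_0,\sigma_{s,n})
=\frac1{M_0M_c}\sum_{m,j}\Big(S\big(\bar G_E(m)\big)-S\big(G_E(m,j)\big)\Big)
\le\frac\Delta2\,n\log d+h_{\rm bin}\Big(\frac\Delta2\Big).
\]
This also decays exponentially, uniformly in $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:innerbcc}]
Fix $l$ and an admissible $p$, and write $p(u,y,\bx)=q(u)r(y|u)p(\bx|y)$. The
channels
\[
V_s(y):=\sum_{\bx\in\cX^l}p(\bx|y)W_s^{\otimes l}(\bx)
\]
satisfy $\omega_{V_s}=\omega_s$. A code of length $\lfloor n/l\rfloor$ for $\{V_s\}$
gives a code of length $n$ for $\cW$. Alice passes each letter through
$p(\cdot|y)$ and fills the remaining positions with a fixed letter, whose outputs
the decoders ignore. These outputs are in a product with everything else, so the
errors and the leakage are unchanged. As $\delta$ in Lemma \ref{lem:secure} is
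arbitrary, $\frac1l\hat C^{(1)}(\cW,p,l)\subset C_{BCC}[\cW]$. The latter set is
closed by Definition \ref{def:rates}.
\end{proof}

\subsection{TPC codes}
\begin{lemma}\label{lem:innertpc}
$C_{TPC}[\cW]$ contains the right side of \eqref{eq:tpc}.
\end{lemma}

\begin{proof}
In the proof of Lemma \ref{lem:secure}, the inequality $a\le I(U;E,\omega_s)$ was
used only to construct Eve's POVM. Omit this POVM and the term $|\bar e_E|$ of
$f_\cC$. The proof then gives TPC codes with $a'$ in place of $a$, and the blocking
step is the same.
\end{proof}

\section{Outer bounds}\label{sec:outer}
The converses follow the usual argument from Fano's inequality, as in \cite{BJS}.
Together with Lemmas \ref{lem:innerbcc} and \ref{lem:innertpc}, they complete the
proofs of Theorems \ref{thm:bcc} and \ref{thm:tpc}.

\begin{proposition}\label{prop:bcc}
$C_{BCC}[\cW]$ is contained in the right side of \eqref{eq:bcc}.
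\end{proposition}

\begin{proof}
Let $(R_0,R_c)\in C_{BCC}[\cW]$, $\epsilon\in(0,1)$ and $\delta>0$, and take a code
of length $n$ as in Definition \ref{def:rates}. Let $p$ be the joint distribution of
$U:=\sM_0$, $Y:=(\sM_0,\sM_c)$ and the channel input $X\in\cX^n$. It is admissible
with $l=n$. The state $\omega_s$ is $\sigma_{s,n}$ with the register $\sM_0$
duplicated, so $c(p)\le\epsilon$.

Let $(\hat\sM_0,\hat\sM_c)$ be Bob's estimate when the channel state is $s$. By Lemma
\ref{lem:fano},
\begin{align*}
I(U;B,\omega_s)&\ge\log M_0-H(\sM_0|\hat\sM_0)\ge(1-\epsilon)\log M_0-\log2,\\
I(Y;B|U,\omega_s)&\ge I(\sM_c;\hat\sM_c|\sM_0)\ge\log M_c-H(\sM_c|\hat\sM_c)
\ge(1-\epsilon)\log M_c-\log2 .
\end{align*}
Eve's estimate gives the first bound for $I(U;E,\omega_s)$ as well. Since these
bounds hold for every $s$,
\begin{equation}\label{eq:conv}
\frac{a(p)}n\ge R_0':=(1-\epsilon)(R_0-\delta)-\frac2n,\qquad
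\frac{b(p)-c(p)}n\ge R_c':=(1-\epsilon)(R_c-\delta)-\frac2n .
\end{equation}
If $b(p)<c(p)$, replace $Y$ by $U$. The distribution stays admissible, $a(p)$ is
unchanged, and now $b(p)=c(p)=0$, so \eqref{eq:conv} still holds. In either case
\[
\big(\max\{R_0',0\},\max\{R_c',0\}\big)\in\frac1n\,\hat C^{(1)}(\cW,p,n).
\]
Let $n\to\infty$ and then $\epsilon,\delta\to0$.
\end{proof}

\begin{proposition}\label{prop:tpc}
$C_{TPC}[\cW]$ is contained in the right side of \eqref{eq:tpc}.
\end{proposition}

\begin{proof}
Without the bound on $I(U;E,\omega_s)$, the preceding proof gives \eqref{eq:conv}
with $a'(p)$ in place of $a(p)$. The rest is unchanged.
\end{proof}

\section{BCC and TPC capacities for quantum inputs}\label{sec:quantum}
Let $\cJ=\{\cN_s\}_{s\in S}$ be any nonempty set of completely positive trace
preserving maps $\cL(\cH_A)\to\cL(\cH_B\otimes\cH_E)$. An encoder now assigns a state
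$\varphi_{mj}\in\cS(\cH_A^{\otimes n})$ to each pair of messages. The regions
$C_{BCC}[\cJ]$ and $C_{TPC}[\cJ]$ are defined as in Section \ref{sec:main}, with
$\cN_s^{\otimes n}(\varphi_{mj})$ in place of $W_s^{\otimes n}(m,j)$.

An \emph{$l$-letter ensemble} $p$ is a distribution $p_{UY}$ on a finite set
$\cU\times\cY$ together with states $\varphi_y\in\cS(\cH_A^{\otimes l})$. We define
$\hat C^{(1)}(\cJ,p,l)$ and $C^{(1)}(\cJ,p,l)$ as before,\footnote{In the arXiv
version of \cite{BJS}, the region for quantum inputs is displayed with an infimum in
front of $I(Y;E|U,\omega_s)$. We read this as a misprint for the supremum in
\eqref{eq:abc}, since the proof there identifies the region with the one for cqq
channels.} from the states
\[
\omega_s:=\sum_{u,y}p_{UY}(u,y)\,|u\rangle\langle u|\otimes|y\rangle\langle y|
\otimes\cN_s^{\otimes l}(\varphi_y).
\]

\begin{theorem}[\cite{BJS}]
With $p$ ranging over the $l$-letter ensembles,
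\[
C_{BCC}[\cJ]=\cl\Big(\bigcup_{l=1}^\infty\bigcup_p\frac1l\,\hat C^{(1)}(\cJ,p,l)\Big),
\qquad
C_{TPC}[\cJ]=\cl\Big(\bigcup_{l=1}^\infty\bigcup_p\frac1l\,C^{(1)}(\cJ,p,l)\Big).
\]
\end{theorem}

\begin{proof}
For the inner bounds, use the cqq channels $V_s(y):=\cN_s^{\otimes l}(\varphi_y)$ in
the proofs of Lemmas \ref{lem:innerbcc} and \ref{lem:innertpc}. An encoder $\Phi$ of
length $k=\lfloor n/l\rfloor$ for these channels is realized by the states
$\sum_{\by}\Phi(\by|m,j)\,\varphi_{y_1}\otimes\dots\otimes\varphi_{y_k}$, padded with
a fixed state.

For the outer bounds, a code of length $n$ is itself an $n$-letter ensemble, with
$U=\sM_0$, $Y=(\sM_0,\sM_c)$ and the states $\varphi_{mj}$. The proofs of
Propositions \ref{prop:bcc} and \ref{prop:tpc} apply to it. Where $Y$ is replaced by
$U$, use the states $\frac1{M_c}\sum_j\varphi_{mj}$.
\end{proof}

\section{Concluding remarks and future work}\label{sec:conclusion}
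Each typicality or covering estimate above concerns one known channel. Channel
uncertainty enters through two sums over $F$, one in the decoder and one in the
choice of the codebook, and each costs a polynomial factor. The errors and the
leakage therefore decay exponentially, as they do in \cite{BJS}.

As in \cite{BJS}, our codes depend on the uncertainty set, which is all that the
compound capacity theorems require. The decoders of \cite{Hay09,HC,WMT} do not need
to know this set, and they come with error exponents in terms of R\'enyi
informations. We have made no attempt to optimize the exponent $\kappa$. Since Lemma
\ref{lem:dec} allows arbitrary tests, it would be interesting to know which
exponents and one-shot bounds it gives for better tests than the typical projections
used here.

\appendix
\section{Auxiliary results}
The following textbook facts are used without proof.

\begin{lemma}[\cite{Bha}]\label{lem:matrix}
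If $0<A\le B$, then $B^{-1}\le A^{-1}$. For all operators $X,Z$ we have
$\|XZ\|_1\le\|X\|_2\|Z\|_2$, and in particular $\|Z\|_1\le\sqrt{\rank Z}\,\|Z\|_2$.
\end{lemma}

\begin{lemma}[Fannes--Audenaert \cite{Aud}]\label{lem:fannes}
For $\rho,\sigma\in\cS(\cH)$ and $t:=\frac12\|\rho-\sigma\|_1$,
\[
|S(\rho)-S(\sigma)|\le t\log\dim\cH+h_{\rm bin}(t),\qquad
h_{\rm bin}(t):=-t\log t-(1-t)\log(1-t).
\]
\end{lemma}

\begin{lemma}[Holevo, Fano; see \cite{Wil}]\label{lem:fano}
Let $\sM$ be a classical register with $M$ values, and let $\hat\sM$ be the outcome
of a measurement on a system $B$. Then $I(\sM;\hat\sM)\le I(\sM;B)$. If
$\Pr(\hat\sM\ne\sM)\le\epsilon$, then the conditional Shannon entropy satisfies
$H(\sM|\hat\sM)\le\log2+\epsilon\log M$.
\end{lemma}

\section{The telescoping decoder}\label{app:dec}
\begin{proof}[Proof of Lemma \ref{lem:dec}]
Put
\[
A_i:=\frac1\eta\sum_{t\in F}T_{i,t},\qquad
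Q_i:=(\one+A_1+\dots+A_i)^{-1},\qquad D_i:=Q_{i-1}-Q_i,
\]
with $Q_0:=\one$. Inversion reverses the operator order, so $D_i\ge0$. The sum of the
$D_i$ is $\one-Q_N$. For $s\in F$,
\[
D_i^c=Q_i+(\one-Q_{i-1})
\le\Big(\one+\frac1\eta T_{i,s}\Big)^{-1}+\sum_{k<i}A_k
\le T_{i,s}^c+\eta\one+\sum_{k\ne i}A_k .
\]
The first inequality uses the order property once more, together with
$1-(1+x)^{-1}\le x$ for $x\ge0$. The second uses $(1+x/\eta)^{-1}\le1-x+\eta$ for
$x\in[0,1]$, which holds because $(\eta+x)(1-x+\eta)=\eta+x(1-x)+\eta^2\ge\eta$.
Adding $Q_N$ to $D_1$ makes the family a POVM and only decreases $D_1^c$.
\end{proof}

\begin{remark}
As $\eta\to0$, the operator $\one-Q_i$ tends to the projection onto the span of the
ranges of the tests $T_{k,t}$ with $k\le i$. In this limit the differences
$Q_{i-1}-Q_i$ form a Gram--Schmidt measurement of the kind used in \cite{Far}.
\end{remark}

\section{Finite reduction of arbitrary channel sets}\label{app:span}
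The choice of basis in the following proof is that of \cite{AK}.

\begin{proof}[Proof of Lemma \ref{lem:span}]
A channel $V\in CQ(\cY,\cH)$ is described by $\nu:=|\cY|(\dim\cH)^2$ matrix entries,
and each matrix entry of each $V^{\otimes n}(\by)$ is a monomial of degree $n$ in
them. Hence $V^{\otimes n}=\sum_\mu\mu(V)\,G_\mu$, where $\mu$ runs through at most
$(n+1)^\nu$ monomials and the maps $G_\mu$ do not depend on $V$. The span of
$\{V_s^{\otimes n}\}_{s\in S}$ therefore has dimension $k\le(n+1)^\nu$.

Identify this span with $\mathbb C^k$. The vectors $v_s:=V_s^{\otimes n}$ form a
bounded spanning set, so the supremum of $|\det(v_{t_1},\dots,v_{t_k})|$ over
$t_1,\dots,t_k\in S$ is finite and positive. Choose $F=\{t_1,\dots,t_k\}$ for which
this quantity is at least half the supremum. For $s\in S$ write
$v_s=\sum_i\lambda_iv_{t_i}$. By Cramer's rule, $\lambda_i$ is the determinant with
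$v_{t_i}$ replaced by $v_s$, divided by $\det(v_{t_1},\dots,v_{t_k})$. Thus
$|\lambda_i|\le2$, and $f(v_s)\le2\sum_if(v_{t_i})$ for every seminorm $f$.
\end{proof}

\end{document}
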